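# Individual Rationality in Friend-Oriented Games: Constantly Many Friends Guarantee Exact Bisections and Nearly Balanced Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under friend-oriented preferences, it is NP-complete to decide whether agents can be divided into two individually rational coalitions of equal size. We show that this difficulty disappears once every agent has a sufficiently large *constant* number of friends. Friendships may be asymmetric and enmities may be arbitrary.

For every $\varepsilon>0$, a number of friends depending only on $\varepsilon$ guarantees that $n$ agents can be split into two coalitions of *exactly* prescribed sizes, both at least $\varepsilon n$, so that everyone is placed with a friend. In particular, every digraph of sufficiently large minimum out-degree has a bisection in which each vertex has an out-neighbor on its own side.

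For $k$ coalitions, a number of friends depending only on $k$, $q$, and $\varepsilon$ lets us meet any prescribed sizes up to an error of $\varepsilon n$, while also dictating the coalitions of any $q$ agents. This answers the question of Minařík, Moran, and Skotnica of whether some constant out-degree makes every pair of vertices separable. For fixed parameters, all these partitions can be found in polynomial time.

## 1 Introduction

Suppose that a school must divide its new pupils into two classes of equal size. Each pupil names a few friends, and the school promises to place everyone with at least one of them. The lists need not be mutual. Some pupils are named by almost everybody, others by nobody, and a group may even coordinate its lists to force the school's hand. Can the school fix the length of the lists once and for all, and be sure of keeping its promise however many pupils enroll?

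This is a question about *hedonic games* with friends, enemies, and neutrals [7, 16]. Under *friend-oriented* preferences, an agent finds a coalition at least as good as being alone exactly when it contains a friend of theirs or none of their enemies. A partition with this property for all agents is *individually rational* (IR). Thus the school's promise yields individual rationality whatever the enmities are.

Schierreich and Schlotter [17] studied IR in these games under constraints on the number and sizes of the coalitions. They showed that finding two balanced IR coalitions is NP-hard even if each agent has at most one enemy and at most two friends. They also found one situation in which friendships alone guarantee a solution. If relations are symmetric and every agent with an enemy has a friend, then any number of non-empty coalitions, up to the number of agents, can be achieved. They proved that the problem becomes NP-hard again when either asymmetry or size constraints are introduced.

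We ask whether more friends can restore such a guarantee in the presence of *both* asymmetry and size constraints. For a fixed number of coalitions of linear size, a random partition works if everyone has $\Omega(\log n)$ friends, with a large enough constant. The question is whether the dependence on $n$ can be removed.

**Table 1.** Existence of IR coalition structures under friend-oriented preferences. Relations may be asymmetric, and the positive results hold for arbitrary enmities.

| Required outcome | Friends per agent | Result |
|---|---|---|
| $k$ non-empty coalitions of any sizes | at least $64k$ | always exists [1] |
| two balanced coalitions | at most $2$ | NP-complete [17] |
| $k$ coalitions, sizes prescribed up to $\pm\varepsilon n$, and $q$ agents pre-assigned | at least $f(k,q,\varepsilon)$ | always exists (Theorem 1) |
| two coalitions of exact sizes, both at least $\varepsilon n$ | at least $f(\varepsilon)$ | always exists (Theorem 2) |
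| two coalitions of exact sizes, both at least $n/(f+3)$ | exactly $f$ | NP-complete (Theorem 3) |

### 1.1 Our Contribution

We show that constantly many friends suffice in the two settings of Table 1.

Our first result concerns any fixed number of coalitions. Their sizes can be prescribed up to an error of $\varepsilon n$, and at the same time any fixed number of agents can be placed arbitrarily (Theorem 1). The case of two coalitions and two pre-assigned agents, with no size constraint at all, already answers a question of Minařík, Moran, and Skotnica [15].

Our second result removes the error for two coalitions: every pair of sizes between $\varepsilon n$ and $(1-\varepsilon)n$ that sums to $n$ is achievable exactly (Theorem 2). Hence there is an absolute constant $f$ such that $f$ friends per agent guarantee two balanced IR coalitions. The lower bound on the sizes is necessary. For every fixed number of friends, the problem is NP-complete if one coalition may be a sufficiently small fraction of the population (Theorem 3).

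Our constants are exponential in a polynomial of $k$, $q$, and $1/\varepsilon$. We do not obtain exact sizes for three or more coalitions.

The main obstacle is that many disjoint friendship cycles are not enough. One cycle may separate most agents from all the other cycles, and so force them into a single coalition. We overcome this by an induction that begins with Thomassen's contraction argument [18]. When no contraction is possible, we either shrink a short cycle or find a large complete bipartite subgraph. A minimum cut toward that subgraph then lets us exchange existing requirements on the partition for a single new one, so that their number stays bounded throughout.

### 1.2 Related Work

Fioravantes *et al.* [9] introduced IR under size constraints for additively separable games, and Schierreich and Schlotter [17] treated friends, enemies, and neutrals. Their algorithms for prescribed sizes rely on restricted relationship or enmity graphs, or on very small coalitions. We assume only a lower bound on the number of friends.

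For symmetric friendships, Enomoto [8] proved a conjecture of Frank: a connected graph of minimum degree at least $k$ can be split into $k$ parts of any prescribed sizes, each at least two, without isolated vertices. The case of two parts is due to Maurer [14].

For digraphs, Thomassen [18] showed that large minimum out-degree forces $k$ disjoint cycles, and Alon [1] showed that out-degree $64k$ suffices. Such cycles extend to $k$ coalitions in which everyone has a friend, but with no control over their sizes.

The closest work is that of Minařík *et al.* [15]. They ask whether some constant out-degree allows every pair of vertices, or at least every set of some fixed size, to be separated by such a partition. They prove that out-degree $15$ gives *one* vertex separable from each other vertex. They obtain all pairs when the in-degrees are at most roughly exponential in the minimum out-degree.

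Bisections that preserve out-degree are known for tournaments and for digraphs with suitably bounded in-degree [3, 19]. The splitting problem of Stiebitz and Alon [2, 6] asks for larger out-degrees inside the parts, and a recent preprint [4] gives a linear bound when one part needs only out-degree one. That problem prescribes neither the sizes of the parts nor the position of any vertex.

## 2 Preliminaries

Let $A$ be a set of $n$ agents. Each $a\in A$ has disjoint sets $\mathcal F_a,\mathcal E_a\subseteq A\setminus\{a\}$ of friends and enemies. Under friend-oriented preferences, agents compare coalitions first by the number of friends (more is better) and then by the number of enemies (fewer is better). A coalition structure $\pi=(\pi_1,\dots,\pi_k)$ is therefore IR if and only if every agent has a friend or no enemy in their coalition.

As in [17], IR-FO-FSC asks for an IR coalition structure with given coalition sizes. IR-FO-BSC is the special case in which the sizes differ by at most one.

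The *friendship digraph* has an arc $(a,b)$ whenever $b\in\mathcal F_a$. Our digraphs have no loops or parallel arcs, but may have cycles of length two. Paths and cycles are directed, and every vertex reaches itself. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighborhood of $v$. A *sink component* is a strong component that no arc leaves. An *in-tree* is a tree whose arcs all point toward its root. Vertex weights $\mu$ are non-negative, and $\mu(Y)=\sum_{v\in Y}\mu(v)$.

In auxiliary digraphs, some vertices of out-degree zero are designated as *terminals*. Every other vertex has positive out-degree.

**Definition 1.** A vertex set is *friendly* if each of its non-terminals has an out-neighbor in the set. A coloring is *friendly* if all its color classes are friendly.

A friendly coloring of the friendship digraph is an IR coalition structure. Conversely, if all non-friends are enemies, then every IR coalition with at least two members is friendly. So friendliness is exactly what a guarantee independent of the enmities requires.

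**Observation 1.** *A friendly coloring of a subset of the vertices extends to a friendly coloring of all vertices.*

*Proof.* While some uncolored vertex has a colored out-neighbor, give it that color. The vertices that remain have no arcs to colored vertices, and we give them all color $1$. $\square$

Besides the max-flow min-cut theorem and flow integrality, we use one external result.

**Proposition 1** (Chen *et al.* [5]). *Consider a digraph with $s$ designated sinks and non-negative demands at its vertices. Suppose that the demands can be routed fractionally to the sinks so that every vertex carries at most one unit, including its own demand. Then one can find in polynomial time disjoint in-trees, rooted at the sinks, that cover all vertices of positive demand and each have total demand at most $1+\ln s$.*

## 3 Any Fixed Number of Coalitions

This section proves the following theorem, together with a weighted version that we need in Section 4.

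**Theorem 1.** *For all integers $k\ge1$ and $q\ge0$ and every $\varepsilon\in(0,1)$, there is an integer $f$ with the following property. Suppose that every agent has at least $f$ friends. Let $n_1,\dots,n_k$ be positive integers with sum $n$, and let at most $q$ agents be pre-assigned to coalitions. Then there is a friendly, and hence IR, structure of $k$ non-empty coalitions that respects the pre-assignment and satisfies*
$$\bigl||\pi_j|-n_j\bigr|\le\varepsilon n\qquad\text{for all } j\in[k].$$
*For fixed $k$, $q$, and $\varepsilon$, it can be found in polynomial time.*

### 3.1 A Weighted Problem

Our induction uses three additional features. Weights record how many agents a vertex represents. Terminals represent groups that may receive any color. *Lists* are vertex sets that must contain all colors, such as the friends of an agent who has been set aside.

Fix the number $k$ of colors. For a large integer $L$, set
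$$\delta=L^{-2},\qquad h=2L^2,\qquad \sigma=L^3,\qquad s=4L^5,\qquad m=s^2,$$
$$b=2ms,\qquad t=4b(16ms)^s,\qquad d=2mt,\qquad N=2(hb+3dL^2)(d+1)^2 .$$
Since $\ln N=O(s\log s)$, every sufficiently large $L$ satisfies
$$k(h+1)(1+\ln s)\le\sigma,\qquad (h+1)\sigma+L^2<s,\qquad (N+kh)(1-1/k)^m<\tfrac12. \tag{1}$$
The first inequality implies $1+\ln s\le L$.

If $T$ is the set of terminals and $Y$ is a vertex set, we write
$$|Y|_x=|Y\setminus T|+x\,|Y\cap T|.$$

**Definition 2.** A *configuration* consists of a digraph $D$ on a vertex set $V$, a set $T$ of terminals, weights $\mu$, and a family $\mathcal H$ of subsets of $V$, called lists. With $\rho=\mu(V)/\delta$, we require:

- **(C1)** $\mu(V)\le1$, and $\mu(v)\le2\delta$ for every vertex $v$;
- **(C2)** $|N^+(v)|_t\ge(m+\rho)t$ for every non-terminal $v$;
- **(C3)** $|H|_s\ge(m+\rho)s$ for every list $H$, and $|\mathcal H|\le h-\rho$.

A possibly partial $k$-coloring is *even* if the weights of any two colors differ by at most $4/L$. A *solution* is an even friendly $k$-coloring of $V$ in which every list contains all $k$ colors.

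Note that $0\le\rho\le L^2\le m$. The quantity $\rho$ serves as a budget. If we remove weight more than $\delta$, then $\rho$ drops by more than one. We may then lose $t$ in each measure in (C2), lose $s$ in each measure in (C3), and add one list.

**Observation 2.** *Given an even partial coloring and at most $k$ disjoint uncolored sets, each of weight at most $4/L$, we can give the sets distinct colors so that the coloring remains even.*

*Proof.* Pad with empty sets to obtain $k$ sets. Order the color weights as $x_1\le\dots\le x_k$ and the set weights as $y_1\ge\dots\ge y_k$, and give set $i$ color $i$. For $i<j$,
$$|(x_j+y_j)-(x_i+y_i)|\le\max\{x_j-x_i,\ y_i-y_j\}\le 4/L. \qquad\square$$

### 3.2 Solving Configurations

**Lemma 1.** *Every configuration has a solution.*

*Proof.* We use induction on $|V|$; the empty configuration is trivial. We first discard surplus arcs and list elements so that all out-degrees are at most $d$ and all lists have at most $b$ elements. Conditions (C2) and (C3) remain true because $\rho\le m$.

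**Reduction rules.** Each of the following rules produces a smaller configuration whose solutions extend to solutions of the present one. We are done whenever one of them applies.

*Rule 1: a vertex $v$ has weight more than $\delta$.* Delete $v$. If $v$ is a non-terminal, add $N^+(v)$ as a list. This list is large enough, since
$$|N^+(v)|_s\ge\tfrac st\,|N^+(v)|_t\ge(m+\rho)s.$$
The drop in $\rho$ pays for the deletion and for the new list. In a solution of the smaller configuration, $v$ may take any color, and we choose one by Observation 2.

From now on, all weights are at most $\delta$.

*Rule 2: there is a non-empty friendly set $F$ of non-terminals with $\mu(F)\le2\delta$, such that each vertex outside $F$ has at most $t$ out-neighbors in $F$ and each list has at most $s$ elements in $F$.* Delete the arcs whose tails lie in $F$, and merge $F$ into one terminal of weight $\mu(F)$. No measure in (C2) or (C3) decreases, and $|F|\ge2$. To extend a solution, give all of $F$ the color of the new terminal.

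Rule 2 applies to the vertex set of any cycle of length two. So we assume that there is no such cycle.

*Rule 3: there is an arc $(u,v)$ such that no out-neighborhood and no list contains both $u$ and $v$.* Delete $u$, add its weight to $v$, and replace $u$ by $v$ in all out-neighborhoods and lists. No loop arises and no measure decreases. To extend a solution, give $u$ the color of $v$. This is Thomassen's contraction [18].

*Rule 4: a terminal has no in-neighbor and belongs to no list.* Delete it, and color it afterwards by Observation 2.

Assume that Rules 3 and 4 do not apply either.

**Claim 1.** *If $v$ belongs to no list, then $D[N^-(v)]$ contains a cycle.*

*Proof.* The vertex $v$ has an in-neighbor, since otherwise Rule 4 would apply to $v$ or Rule 3 would apply to an arc leaving $v$. For each $u\in N^-(v)$, Rule 3 does not apply to $(u,v)$, so some vertex has arcs to both $u$ and $v$. Thus every vertex of $D[N^-(v)]$ has an in-neighbor in that subdigraph. $\blacktriangleleft$

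**Claim 2.** *If $|V|\le N$, then there is a solution.*

*Proof.* Color the vertices independently and uniformly. Every non-terminal has at least $m$ out-neighbors, and every list has at least $m$ elements. By (1), the probability that the coloring is not friendly or that some list misses a color is less than $1/2$.

The weight of each color has variance at most $\sum_v\mu(v)^2/k\le\delta/k$. By Chebyshev's inequality and a union bound, the probability that some color weight differs from $\mu(V)/k$ by more than $2/L$ is at most $1/4$. Hence some coloring is a solution. $\blacktriangleleft$

**Claim 3.** *If $|V|>N$, then either Rule 2 applies, or there are disjoint sets $S$ and $H_0$ of non-terminals such that $|S|=s$, $|H_0|=b$, all arcs from $S$ to $H_0$ are present, and $S$ meets no list.*

*Proof.* Let $P$ consist of all list elements and all vertices of weight more than $\delta/(3d)$. Then $|P|\le hb+3dL^2$. At most $N/2$ vertices can be reached from $P$ by a path of length at most two. More than half of all vertices lie outside this set, and the average in-degree is at most $d$. So one of those outside, say $v$, has in-degree at most $2d$.

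By Claim 1, there is a cycle $C$ in $N^-(v)$. We have $|C|\le2d$, and $C$ contains neither a vertex of $P$ nor an out-neighbor of one. Let $W$ be the set of vertices outside $C$ with more than $t/2$ out-neighbors in $C$. Then $W\cap P=\emptyset$.

Suppose that $|W|\le t/2$. The set $F=C\cup W$ is friendly, has at most $3d$ vertices, and avoids $P$. It therefore has weight at most $\delta$ and meets no list. Each vertex outside $F$ has at most $t/2+t/2$ out-neighbors in $F$. Hence Rule 2 applies.

Otherwise we use the counting argument of Kővári, Sós, and Turán [12]. Choose $W'\subseteq W$ of size $w=16ms$. More than $wt/2$ arcs go from $W'$ to $C$. The vertices of $C$ with fewer than $s$ in-neighbors in $W'$ receive at most $2ds=wt/4$ of these arcs. So more than $t/4=bw^s$ vertices of $C$ have at least $s$ in-neighbors in $W'$. Since $W'$ has at most $w^s$ subsets of size $s$, one such subset $S$ has $b$ common out-neighbors in $C$. These form $H_0$. $\blacktriangleleft$

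We may now assume that $S$ and $H_0$ exist. They are useful for the following reason:

> $(\ast)$ If $H_0$ contains all colors, then an in-tree rooted in $S$ may be given any single color, and each of its vertices will have an out-neighbor of that color.

**A cut toward $S$.** Let $\mathcal H^+$ be $\mathcal H$ with $H_0$ added as a new list. We build a flow network as follows.

- Split each vertex $v$ into an arc $(v^{\rm in},v^{\rm out})$ of capacity $1$.
- For each arc $(u,v)$ of $D$ with $u\notin S$, add an arc $(u^{\rm out},v^{\rm in})$ of infinite capacity.
- For each $v\in S$, join $v^{\rm out}$ to the sink with infinite capacity.
- For each $v\in V$, join the source to $v^{\rm in}$ with capacity $\mu(v)/\delta$.
- For each $H\in\mathcal H^+$, add a node. Join the source to it with capacity $\sigma$, and join it to $v^{\rm in}$ with infinite capacity for every $v\in H$.

By (1), the total capacity leaving the source is less than $s$.

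Take a maximum flow, and consider the minimum cut whose source side consists of the nodes reachable in the residual network. If $v^{\rm out}$ is on the source side, then so is $v^{\rm in}$. Let $U$ be the set of vertices with both copies on the source side. Let $Z$ be the set of vertices with only $v^{\rm in}$ on the source side, and put $Q=V\setminus U$. Call a list in $\mathcal H^+$ *near* if its node is on the source side, and *far* otherwise.

The cut has capacity less than $s$, which gives the first of the following two properties.

1. We have $|Z|<s$ and $S\subseteq Q$. All out-neighbors of vertices in $U$, and all elements of near lists, lie in $U\cup Z$.

2. The following demands can be routed to $S$ within $D[Q]$ so that every vertex carries at most one unit: one unit at each $z\in Z$; the amount $\mu(v)/\delta$ at each $v\in Q\setminus Z$; and, for each far list, a further $\sigma$ units distributed over its elements in $Q\setminus Z$.

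For the second property, restrict the flow to the sink side. All arcs entering that side are saturated, and no flow returns from it.

Property 2 implies that $Z$ contains no terminal. It also implies that every vertex of positive weight in $Q$ reaches $S$ in $D[Q]$. We distinguish three cases.

*Case A: $\mu(Q)>\delta$.* Take $D[U]$ with its original weights and terminals, and with the lists $H\cap U$ for all near lists $H$. Each out-neighborhood and each retained list loses fewer than $s$ vertices, all of them non-terminals. The number of lists increases by at most one. As $\rho$ drops by more than one, this is a smaller configuration, and we take a solution of it.

Apply Proposition 1 to the demands in property 2. We obtain disjoint in-trees in $D[Q]$, rooted in $S$, that cover all vertices of positive weight in $Q$. The weight of a vertex of $Q$ is at most $\delta$ times its demand. Hence each tree has weight at most $\delta(1+\ln s)\le1/L$.

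Each far list meets at least $\sigma/(1+\ln s)\ge k(h+1)$ trees. We can therefore reserve for each far list $k$ trees that meet it, reserving no tree twice. Using Observation 2, give each reserved group all $k$ colors, and then color the remaining trees one at a time.

Every list in $\mathcal H^+$, including $H_0$, now contains all colors. The coloring is even, and it is friendly by $(\ast)$. The uncolored vertices have weight zero, so Observation 1 completes the solution.

*Case B: $\mu(Q)\le\delta$, and all lists in $\mathcal H$ are near.* Since $|S|>|Z|$, there is a vertex $v\in S\setminus Z$. It has no in-neighbor in $U$ and belongs to no list of $\mathcal H$. By Claim 1, $D[Q]$ contains a cycle.

Let $F$ be the set of vertices that reach a cycle in $D[Q]$. This is a non-empty friendly set of non-terminals of weight at most $\delta$. No vertex of $Q\setminus F$ has an out-neighbor in $F$. By property 1, each vertex of $U$ has fewer than $s\le t$ out-neighbors in $F$, and each list in $\mathcal H$ has fewer than $s$ elements in $F$. Hence Rule 2 applies.

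*Case C: $\mu(Q)\le\delta$, and some list in $\mathcal H$ is far.* In property 2, keep only the flow that starts at $Z$ or at the far lists. By flow integrality, $D[Q]$ contains disjoint paths to $S$: one starting at each $z\in Z$, and $k$ further paths starting in each far list. Regard the unused vertices of $S$ as paths of length zero.

Grow these paths into disjoint in-trees by repeatedly attaching an uncovered vertex of $Q$ that has a covered out-neighbor. The trees cover all vertices of positive weight in $Q$. Each has weight at most $\delta$ and contains at most one vertex of $Z$.

Form a configuration on $U\cup Z$. Keep the arcs whose tails lie in $U$. Turn each $z\in Z$ into a terminal whose weight is that of its tree, and keep exactly the near lists. The total weight does not increase, and no measure in (C2) or (C3) decreases. We have dropped at least one list of $\mathcal H$ and added at most $H_0$, so the number of lists does not increase. The configuration is smaller because $S\not\subseteq Z$.

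Take a solution, and give the tree of each $z\in Z$ the color of $z$. This preserves the color weights. Using Observation 2, give the $k$ trees of each far list all $k$ colors, and color the remaining trees one at a time. Again every list in $\mathcal H^+$ contains all colors. Now $(\ast)$ and Observation 1 yield a solution. $\square$

### 3.3 From Weights to Coalitions

**Lemma 2.** *For all integers $k\ge1$ and $q\ge0$ and every $\eta>0$, there are $d^*$ and $\delta>0$ with the following property. Let $D$ have minimum out-degree at least $d^*$ and weights $\mu$ of total $M$. Let $X_0$ be a set of at most $q$ vertices, and put*
$$X=X_0\cup\{v:\mu(v)>\delta M\}.$$
*Then $D-X$ has a friendly $k$-coloring in which any two color weights differ by at most $\eta M$ and every vertex of $X$ has out-neighbors of all $k$ colors.*

*Proof.* Scale the weights so that $M\in\{0,1\}$. Choose $L\ge\max\{q,4/\eta\}$ satisfying (1), and let $d^*=d+q+L^2$. Since $|X|\le q+L^2$, every vertex has at least $d$ out-neighbors outside $X$.

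Consider $D-X$ with no terminals and with the lists $N^+(x)\setminus X$ for $x\in X$. The number of lists is at most $q+\mu(X)/\delta\le h-\rho$. So this is a configuration, and Lemma 1 applies. $\square$

*Proof of Theorem 1.* Choose an integer $K\ge\max\{k^2,(k+2)/\varepsilon\}$ and put $\eta=1/(2K^2)$. Apply Lemma 2 to the friendship digraph with $K$ colors and unit weights, taking the pre-assigned agents as $X_0$. Let $f\ge\max\{d^*,1/\delta,q/\eta\}$. As $n>f$, we have $X=X_0$ and $q\le\eta n$. Thus every color class has size within $n/K^2$ of $n/K$, and in particular is non-empty.

Choose positive integers $K_1,\dots,K_k$ with sum $K$ and $|K_j-Kn_j/n|\le k$. To do so, round each $Kn_j/n$ up and subtract the excess, which is at most $k-1$, from a largest term.

Let $\pi_j$ consist of $K_j$ color classes and the agents pre-assigned to coalition $j$, using each class once. Every agent has a friend in their coalition, and
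$$\bigl||\pi_j|-n_j\bigr|\le\frac nK+\frac{kn}{K}+q\le\frac{(k+2)n}{K}\le\varepsilon n .$$

**Running time.** The proof of Lemma 1 either solves a configuration on at most $N$ vertices, which can be done by exhaustive search, or makes one recursive call on fewer vertices. Rule 2 is needed only for the sets explicitly constructed in that proof. The remaining work consists of graph searches, searches over sets of constant size, flow computations, and Proposition 1. The total time is polynomial for fixed parameters. $\square$

Taking $k=q=2$ answers the first part of [15, Question 4]. Its second part, whether out-degree three suffices, is not addressed here.

**Corollary 1.** *There is a constant $f$ such that, in every digraph of minimum out-degree at least $f$, any two distinct vertices lie in different parts of some friendly partition.*

## 4 Two Coalitions of Exact Sizes

We now remove the error term for two coalitions.

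**Theorem 2.** *For every $\varepsilon\in(0,1/2)$, there is an integer $f$ with the following property. If every agent has at least $f$ friends and $j$ is an integer with $\varepsilon n\le j\le(1-\varepsilon)n$, then there is a friendly, and hence IR, coalition structure with sizes $j$ and $n-j$. For fixed $\varepsilon$, it can be found in polynomial time.*

In particular, there is an absolute constant $f$ such that every instance of IR-FO-BSC with $k=2$ and at least $f$ friends per agent is a yes-instance.

We cannot simply repair an approximate solution, since moving one agent may force many others to follow. Instead, we first find two friendly sets that enough agents can reach. We then move the boundary between the two coalitions in a controlled way.

### 4.1 Friendly Sets That Block Few Agents

We use Lemma 2 in the following form.

**Lemma 3.** *For every $\gamma\in(0,1)$, there is an integer $g(\gamma)$ with the following property. Let $D$ have minimum out-degree at least $g(\gamma)$ and total weight $M$, and let $x$ be a vertex. Then $V(D)$ has a partition $X,V_1,\dots,V_K$ with $K\ge2$ and $x\in X$, such that each $V_i$ is friendly and has weight at most $\gamma M$, and each vertex of $X$ has an out-neighbor in every $V_i$.*

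*Proof.* Apply Lemma 2 with $K=\lceil2/\gamma\rceil$ colors, $X_0=\{x\}$, and $\eta=\gamma/2$. $\square$

**Lemma 4.** *Let $D$ have total weight $M$, and let $F\subsetneq V(D)$ be a set that every vertex reaches. Suppose that $D-F$ has minimum out-degree at least $g(\gamma)$. Then there is a friendly set $R$, disjoint from $F$, such that*

- *every vertex outside $F$ reaches $R$ in $D-F$, and*
- *the vertices that reach $F$ in $D-R$ have weight at least $(1-\gamma)M$.*

*Proof.* Move the weight of each vertex outside $F$ along a shortest path in $D-F$ to the union of the sink components of $D-F$. Consider one such component $\Omega$ with its new weights, and apply Lemma 3 to it.

In each class $V_i$, let every vertex point to an out-neighbor in $V_i$. The cycles formed by these pointers are disjoint. Contract each of them to a single vertex in $D[\Omega\cup F]$, and choose a cycle $C_\Omega$ whose contracted vertex is farthest from $F$. A shortest path from any other contracted cycle to $F$ avoids $C_\Omega$. Since cycles are strongly connected, every other pointer cycle reaches $F$ in $D[\Omega\cup F]-C_\Omega$.

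Suppose that $C_\Omega\subseteq V_i$. A vertex of another class follows its pointers to another cycle, and a vertex of $X$ can step into another class. Hence every vertex of $\Omega\setminus V_i$ reaches $F$ in $D[\Omega\cup F]-C_\Omega$. These vertices carry at least a $1-\gamma$ fraction of the weight of $\Omega$.

Let $R$ be the union of the cycles $C_\Omega$. The first assertion holds because each $\Omega$ is strongly connected. The second holds because the paths along which we moved the weights meet the sink components only at their ends. $\square$

### 4.2 Seeds for the Two Coalitions

**Definition 3.** Let $D$ have total weight $M$. A *$\theta$-pair* consists of disjoint friendly sets $B$ and $R$ such that

- the vertices that reach $B$ in $D-R$ have weight at least $\theta M$, and
- the vertices that reach $R$ in $D-B$ have weight at least $(1-\theta)M$.

**Lemma 5.** *For every $\varepsilon\in(0,1/2)$, there is an integer $d$ such that every weighted digraph of minimum out-degree at least $d$ has a $\theta$-pair for every $\theta\in[\varepsilon,1-\varepsilon]$.*

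*Proof.* Put $\gamma=\varepsilon/2$. Choose an even integer $d$, unrelated to the parameter of Section 3, such that
$$d/2-2\ge g(\gamma)\qquad\text{and}\qquad 2d^2(1-\varepsilon/4)^{d/2}<\tfrac12 .$$
We prove the statement for all weights on two types of digraphs, by induction on the number of arcs:

- *Type I:* every out-degree is $d$.
- *Type II:* every out-degree is $d/2$, and some set of at most $d$ vertices meets every cycle.

The lemma follows by discarding surplus arcs. If $M=0$, take $B=R=\emptyset$. So assume $M>0$.

**Passing to subdigraphs.** Suppose that $D$ has disjoint subdigraphs to which the induction hypothesis applies, and that every vertex reaches their union. Move each weight along a shortest path to that union, and take a $\theta$-pair in each subdigraph. Their unions form a $\theta$-pair of $D$, since the paths meet the subdigraphs only at their ends.

Applying this to the sink components, we may assume that $D$ is strongly connected. The next two claims each give a way to finish.

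**Claim 4.** *Suppose that $\mu(Y)\ge\gamma M$ and that every vertex of $Y$ reaches some fixed $x\in Y$ in $D[Y]$. Suppose also that $x$ and all vertices outside $Y$ have at least $g(\gamma)$ out-neighbors outside $Y$. Then there is a $\theta$-pair.*

*Proof.* To $D-Y$, add $x$ with its arcs to $V\setminus Y$ and with weight $\mu(Y)$. Apply Lemma 3 to this digraph and $x$. Back in $D$, every vertex of $X\cup Y$ reaches every class $V_i$ without meeting another class. Moreover, $\mu(X\cup Y)\ge\gamma M$.

Take the largest $i\le K-1$ for which $B=V_1\cup\dots\cup V_i$ has weight at most $\theta M$. We have $i\ge1$ because $\gamma\le\theta$. Let $R$ be the union of the other classes. All vertices outside $B$ reach $R$ in $D-B$, and all vertices outside $R$ reach $B$ in $D-R$.

It remains to check that $\mu(V\setminus R)\ge\theta M$. If $i=K-1$, this follows from $\mu(R)\le\gamma M$. Otherwise,
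$$\mu(V\setminus R)\ge\mu(B)+\gamma M\ge\mu(B)+\mu(V_{i+1})>\theta M. \qquad\blacktriangleleft$$

**Claim 5.** *Suppose that $F$ is a non-empty friendly set with $\mu(F)\le\varepsilon M$, and that $D-F$ has minimum out-degree at least $g(\gamma)$. Then there is a $\theta$-pair.*

*Proof.* Take $B=F$, and take $R$ from Lemma 4, which applies by strong connectivity. Both weights in Definition 3 are at least $(1-\varepsilon)M$. $\blacktriangleleft$

**Contracting arcs.** By Claim 4 with $|Y|=1$, we may assume that every vertex has weight less than $\gamma M$. By Claim 5, we may then assume that there is no cycle of length two.

Suppose that the ends of an arc $(u,v)$ have no common in-neighbor, and contract it as in Rule 3. All out-degrees are preserved. A set meeting every cycle still does so after replacing $u$ by $v$, so the type is preserved too. A $\theta$-pair of the smaller digraph extends to $D$: add $u$ to the set containing $v$, if there is one.

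We may therefore assume that the ends of every arc have a common in-neighbor. As in Claim 1, every in-neighborhood contains a cycle.

**Small digraphs.** Suppose that $|V|\le d^2$. Independently put each vertex into $B$ with probability $\varepsilon/4$, into $R$ with probability $\varepsilon/4$, and into neither set otherwise. With probability more than $1/2$, every vertex has an out-neighbor in each of the two sets. By Markov's inequality, $\mu(B\cup R)\le\varepsilon M$ with probability at least $1/2$. When both events occur, $(B,R)$ is a $\theta$-pair.

This settles Type II. Indeed, every in-neighborhood contains one of the at most $d$ vertices that meet all cycles, so $|V|\le d^2/2$.

**Large digraphs.** Now $D$ is of Type I. Some vertex has in-degree at most $d$, so there is a cycle $C$ of length at most $d$. Starting from $F=C$, repeatedly add a vertex with at least $d/2$ out-neighbors in the current set $F$.

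When this process stops, $F$ is friendly, and all its vertices reach $C$ in $D[F]$. Every vertex outside $F$ has more than $d/2$ out-neighbors outside $F$.

If $\mu(F)\le\varepsilon M$, then Claim 5 applies. If $\mu(F)>\varepsilon M$ and some $x\in C$ has at least $d/2$ out-neighbors outside $F$, then Claim 4 applies with $Y=F$.

In the remaining case, every vertex of $C$ has more than $d/2$ out-neighbors in $F$. Keep $d/2$ such arcs for each vertex of $C$. For each other vertex of $F$, keep $d/2$ arcs to vertices that entered $F$ before it. Every cycle of the resulting digraph on $F$ meets $C$. This digraph is therefore of Type II, and it has fewer arcs than $D$. Every vertex of $D$ reaches it, so passing to this subdigraph completes the induction. $\square$

### 4.3 Adjusting the Sizes

We grow a blue coalition out of $B$ while keeping the red agents connected to $R$. This follows the usual argument for two parts in the Győri–Lovász theorem [10, 13]. That argument relies on connectivity, which we lack, so one step may move too many agents. When it does, these agents form a smaller instance with a terminal, which we solve recursively.

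**Lemma 6.** *Let $D$ have $n$ vertices and at most one terminal. Suppose that every non-terminal has out-degree at least $g(1/2)+1$, and let $j\in\{0,\dots,n\}$. Then $D$ has a friendly red–blue coloring with exactly $j$ blue vertices in each of the following situations.*

*(a) There are disjoint non-empty friendly sets $B$ and $R$, with the terminal (if any) in $B$, such that at least $j$ vertices reach $B$ in $D-R$ and at least $n-j$ vertices reach $R$ in $D-B$.*

*(b) There is a terminal, and every vertex reaches it.*

*Proof.* We use induction on $n$. For each $n$, we first prove (a), using (b) for smaller digraphs, and then deduce (b).

**Part (a).** Color red the vertices that reach $R$ in $D-B$, and color the others blue. A blue vertex outside $B$ has only blue out-neighbors. So the following invariants hold:

- the blue set is friendly, contains $B$, and has at most $j$ vertices;
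- $R$ is red, and every red vertex reaches $R$ by a red path.

The second invariant makes the red set friendly as well.

Suppose that fewer than $j$ vertices are blue. Then some red vertex reaches $B$ in $D-R$. Hence some red vertex $z\notin R$ has a blue out-neighbor. For each such $z$, let $Y_z$ be the set of red vertices other than $z$ all of whose red paths to $R$ pass through $z$. Choose $z$ with $|Y_z|$ minimum, and write $Y=Y_z$. Note that $Y\cap R=\emptyset$.

A red path from $z$ to $R$ avoids $Y$. Thus $z$ has a red out-neighbor outside $Y$, in addition to its blue one.

No vertex $y\in Y$ has a blue out-neighbor. Otherwise $y$ would have been a candidate for $z$, and $Y_y\subseteq Y\setminus\{y\}$ would contradict our choice. By the definition of $Y$, no vertex of $Y$ has a red out-neighbor outside $Y\cup\{z\}$ either.

So all out-neighbors of vertices in $Y$ lie in $Y\cup\{z\}$, and every vertex of $Y$ reaches $z$ within this set. Every red vertex outside $Y\cup\{z\}$ has a red path to $R$ that avoids this set.

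If recoloring $Y\cup\{z\}$ blue leaves at most $j$ blue vertices, we do so and repeat. The invariants are preserved.

Otherwise, the number $j'$ of missing blue vertices is at most $|Y|$. In $D[Y\cup\{z\}]$, delete the arcs leaving $z$ and make it a terminal. This digraph is smaller than $D$ because it avoids $R$. By (b), it has a friendly coloring with exactly $j'$ blue vertices. Use this coloring on $Y\cup\{z\}$. Since $z$ has out-neighbors of both colors outside this set, the resulting coloring of $D$ is friendly.

**Part (b).** Exchanging the colors if necessary, assume $j\le n/2$. If $j=0$, color everything red. Otherwise, let $B$ consist of the terminal, and apply Lemma 4 with $F=B$, unit weights, and $\gamma=1/2$. For the resulting set $R$, at least $n/2\ge j$ vertices reach $B$ in $D-R$, and $n-1\ge n-j$ vertices reach $R$ in $D-B$. Now apply (a). $\square$

*Proof of Theorem 2.* Let $f$ be the larger of $g(1/2)+1$ and the constant of Lemma 5. Apply Lemma 5 to the friendship digraph with unit weights and $\theta=j/n$. The resulting $\theta$-pair satisfies the hypothesis of Lemma 6(a).

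**Running time.** The proofs of Lemmas 3 and 4 are polynomial-time constructions based on Lemma 1. In Lemma 5, small digraphs are handled by exhaustive search. Each recursive step passes to disjoint digraphs with fewer arcs in total. In Lemma 6, at most $n$ recoloring steps are followed by at most one recursive call on a smaller digraph. The total time is polynomial for fixed $\varepsilon$. $\square$

Minařík *et al.* [15] also ask whether, for some constant minimum out-degree, the number of friendly partitions must tend to infinity with $n$. Theorem 2 gives a linear lower bound, since it provides a partition for every size between $n/4$ and $n/2$.

### 4.4 Small Coalitions

The number of friends in Theorem 2 must depend on $\varepsilon$. If that number is fixed first, then hardness returns.

**Theorem 3.** *For every fixed $f\ge1$, IR-FO-FSC is NP-complete for $k=2$, even if every agent has exactly $f$ friends and both prescribed sizes are at least $n/(f+3)$.*

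*Proof.* Membership in NP is clear. We reduce from Independent Set [11], with input graph $G$ and target size $r\le|V(G)|$. By adding isolated vertices and increasing $r$ accordingly, we may assume that $r\ge\max\{2,f,|V(G)|/2\}$.

Create $p=f(r+1)$ *ring agents*, indexed by $\mathbb Z_p$. Ring agent $i$ has friends $i+1,\dots,i+f$ and regards every other agent in the game as an enemy. Every friendship cycle among the ring agents has length at least $r+1$.

For each vertex of $G$, create a *vertex agent*. Its friends are any $f$ ring agents, and its enemies are the agents of its neighbors in $G$. Prescribe the sizes $r$ and $n-r$. Since $2r\le n\le(f+3)r$, both sizes are at least $n/(f+3)$.

An independent set of size $r$ gives an IR coalition of vertex agents. The other coalition contains the whole ring, so each of its members has a friend in it.

Conversely, consider an IR coalition of size $r\ge2$. Every ring agent in it must have a friend in it. If it contained a ring agent, it would therefore contain a friendship cycle, which is too long. So it consists of vertex agents. None of them has a friend in the coalition, and hence they form an independent set. $\square$

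## 5 Conclusion

Under friend-oriented preferences, a sufficiently large constant number of friends per agent makes the enmities irrelevant in two settings. The first is two coalitions of exact sizes, each a fixed fraction of the population or more. The second is any fixed number of coalitions with a linear tolerance on their sizes. Neither symmetry nor a bound on an agent's popularity is needed.

The main remaining question is whether some number $f(k)$ of friends guarantees *exactly* balanced coalitions for every $k\ge3$. Our final adjustment uses two colors in an essential way: the agents moved in one step hang from a single vertex, whose color we are free to choose.

It would also be valuable to find the right constants. Theorem 3 shows that Theorem 2 needs $\Omega(1/\varepsilon)$ friends, while our upper bound is exponential in a polynomial of $1/\varepsilon$. For two balanced coalitions, the true number may well be small enough for a school to use.
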